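\documentclass[11pt,letterpaper]{article}
\usepackage[scale=0.8,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,booktabs}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{\|#1\|_{(s)}}
\newcommand{\sn}[1]{\|#1\|_{[s]}}
\newcommand{\HT}{T_{\text{HT}}^{(K)}}
\newcommand{\ba}{\bm{a}}\newcommand{\bc}{\bm{c}}\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}\newcommand{\bg}{\bm{g}}\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}\newcommand{\bx}{\bm{x}}\newcommand{\bz}{\bm{z}}
\DeclareMathOperator{\shr}{shr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\expect}{\mathsf{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
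\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Dyadic Averaging\\ and Online Sparsity-Aware Learning from Hidden
Informative Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the online recovery of a $K$-sparse vector of
$\Real^L$ from a stream in which the informative measurements are hidden
among arbitrarily many others. The other measurements are correct, but they
may be chosen by an adversary who knows the algorithm, the unknown vector
and the whole future of the stream. Such data do no harm to batch $\ell_1$
minimization, yet they can stall the Adaptive Projection-based Generalized
Thresholding algorithm forever. We show that the immunity of the batch
method is available online, at a cost linear in $L$. A deterministic
one-pass algorithm, with $\mathcal{O}(L\log\frac1\varepsilon)$ amortized
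operations per datum and $\mathcal{O}(L\log L\log\frac1\varepsilon)$ memory,
reaches accuracy $\varepsilon$ once $\mathcal{O}(\log^4L\log\frac1\varepsilon)$
disjoint stretches of the stream have each contained a restricted isometry.
In particular, $K\operatorname{polylog}(L/\varepsilon)$ Gaussian measurements
suffice, whatever is inserted between them. The algorithm is not told where
the informative data are, and none of these bounds depends on the length of
the stream. The same theorem covers noise, time variation and an
under-estimated sparsity level. The main tool is an averaging rule which
bounds the quadratic variation of a projection method along every
subsequence of its iterates.
\end{abstract}

\section{Introduction}\label{sec:intro}

In set theoretic estimation \cite{Combettes}, each measurement is turned into
a set that contains the unknown vector, and a solution is sought in the
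intersection. An attraction of this viewpoint is that a correct measurement
can only help, since it makes the intersection smaller. Batch
\textit{Compressed Sensing (CS)} inherits this property. If $\ell_1$
minimization recovers a sparse vector from some measurements, it still does
so after any correct measurements are added \cite{FR}.

Slavakis, Kopsinis, Theodoridis and McLaughlin \cite{SKTM} looked for an
online counterpart of CS within this framework. Their \textit{Adaptive
Projection-based Generalized Thresholding (APGT)} algorithm has a complexity
linear in the number of unknowns and, in the tradition of \cite{YO}, a
deterministic analysis. That analysis, however, assumes that the supports
selected by the iterates are compatible with the data. It gives neither
convergence to the unknown vector nor a rate. This leaves a basic question:
\textit{can an online method of linear complexity learn from a CS number of
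measurements, under the sole assumption that the stream contains enough good
ones?}

The difficulty is that correct data can hurt a method which forgets. A long
sequence of tiny projections rotates the error vector while hardly shortening
it, so each good measurement can be made to arrive when it is orthogonal to
the error. Proposition~\ref{prop:stall} shows that this stalls the APGT
forever, for every window size and every thresholding rule.

We answer the question affirmatively, up to logarithmic factors. The
construction has three parts. First, a \textit{rounded soft thresholding}
mapping makes the progress per measurement depend on the sparsity level
rather than on the dimension. Second, and most importantly, a \textit{dyadic
averaging} rule pulls the iterate slightly back toward where it was
$2,4,8,\ldots$ updates earlier. Any net displacement, on any time scale, is
thereby converted into progress, and the error can no longer be rotated for
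free. Third, a restart rule that uses no clock turns a constant-factor
improvement into geometric convergence, although the algorithm never learns
when good data have arrived.

The resulting method is called \textit{Dyadically Averaged Projections with
Thresholding (DAPT)}. Its guarantee, Theorem~\ref{thm:main}, is deterministic
and makes no assumption on the iterates. To our knowledge, it is the first
guarantee for sparse recovery under adversarial insertions that combines a
single pass, nearly linear memory, and a nearly optimal number of good
measurements.

Section~\ref{sec:problem} states the problem and reviews earlier work. The
thresholding mapping is defined in Section~\ref{sec:map}.
Section~\ref{sec:algo} contains the algorithm and the main theorem, and
Section~\ref{sec:models} applies it to specific data models. All proofs are
in the appendices.

\section{Problem Statement and Related Work}\label{sec:problem}

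We write $\norm{\cdot}$ for the Euclidean norm, $(t)_+\coloneqq\max\{t,0\}$,
and $\overline{j_1,j_2}\coloneqq\{j_1,\ldots,j_2\}$. The restriction of $\bh$
to an index set $\Gamma$ is $\bh_\Gamma$. The hard thresholding mapping $\HT$
keeps the $K$ components of largest magnitude and sets the others to zero.
Throughout, $K\in\overline{1,L}$ and
\[
s\coloneqq\min\{2K,L\},\qquad \ell\coloneqq 1+\ln(L/s).
\]
Let $\tn{\bz}$ be the Euclidean norm of the $s$ largest components of $\bz$,
and let $\sn{\cdot}$ be its dual norm (see App.~\ref{app:convex}).

The measurements follow the linear model $y=\bu^\top\ba_*+v$, where $\ba_*$
is $K$-sparse, $\bu\ne\bm0$ is a known regressor and $v$ is noise. As in
\cite{KST,SKTM}, a measurement with tolerance $\epsilon\ge0$ defines the
\textit{hyperslab} $\{\ba:|\bu^\top\ba-y|\le\epsilon\}$. It is convenient to
work with a stream of halfspaces
\begin{equation}\label{eq:half}
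\{\ba\in\Real^L:\ \bu_n^\top\ba\ge b_n\},\qquad n=1,2,\ldots
\end{equation}
A hyperslab is presented as its two faces, $(\bu,y-\epsilon)$ and
$(-\bu,-y-\epsilon)$, one after the other. We ask for a method with the
following properties.
\begin{enumerate}
\item Each datum is read once. The memory, and the work per datum, are linear
in $L$ up to logarithms.
\item About $K$ good measurements suffice, again up to logarithms.
\item The guarantee survives the insertion of any number of correct data,
anywhere in the stream.
\item The estimate degrades gracefully under noise and variations of $\ba_*$.
\end{enumerate}

The APGT does not have the third property. Recall its recursion. Among the
last $q$ hyperslabs it takes those that miss the current estimate, and
averages the projections onto them. It moves toward this average with step
size $\mu_n$, and then applies a generalized thresholding mapping, which
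fixes every $K$-sparse vector. The step size is a multiple of an
extrapolation factor $\mathcal{M}_n$, which equals $1$ when only one
hyperslab is missed.

\begin{proposition}\label{prop:stall}
Let $2\le K\le L-1$. Run the APGT from $\bm0$, with any $q$, any shrinkage
function, zero tolerances, and $\mu_n=\chi\mathcal{M}_n$ for a constant
$\chi\in(0,2)$. Take any sequence of noiseless measurements of a $K$-sparse
$\ba_*\neq\bm0$, and any $\varepsilon\in(0,1)$. Then finitely many noiseless
measurements can be inserted before each term so that
$\norm{\ba_n-\ba_*}\ge(1-\varepsilon)\norm{\ba_*}$ for all $n$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

The closest earlier result is due to Kelner, Li, Liu, Sidford and Tian
\cite{Kelner}, who study \textit{semi-random} sparse recovery. There, a
matrix with the Restricted Isometry Property (RIP) is hidden among arbitrary
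consistent rows. They show that iterative hard thresholding and orthogonal
matching pursuit fail in this model. They also give a randomized algorithm
that runs in nearly linear time when the hidden matrix has bounded entries.
It is a batch method, with random access to all the rows. For classification,
Larsen, Pabbaraju and Shetty \cite{Larsen} study an adversary who inserts
correctly labelled points after seeing the clean sample. They show that
empirical risk minimization survives this, while several optimal learners
lose their guarantees.

Online methods of linear complexity with CS-type rates are known for
independent regressors. Examples are the multistage mirror descent schemes of
\cite{ANW,JKT}; see also \cite{SWL}. Their analyses use the fact that the next
regressor is independent of the current estimate, and their stages have
prescribed lengths. Neither is available here. Deterministic rates for cyclic
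projections, such as \cite{OZ,YD}, depend on the spectrum of the whole
matrix, so added rows can ruin them. A mistake-bound argument does tolerate
insertions. However, it allows a fresh block of about $K\log L$ good
measurements to pass for each of about $K\log L$ updates, and so its count is
quadratic in $K$.

Several ingredients below are borrowed. Thresholding an accumulated dual
vector is the principle of the sparse Kaczmarz method \cite{Lorenz}, and the
exactness of an $\ell_1$ plus quadratic objective under null space conditions
is due to Lai and Yin \cite{LaiYin}. The exponential part of our mapping plays
the role of the exponentiated gradient update \cite{KW}. Nested averaging with
older iterates appears in the Lookahead optimizer and its multilayer version
\cite{Lookahead,Pushkin}. The splitting of an interval into dyadic blocks is
the Rademacher--Menshov argument \cite{KS}. Running one copy of a method per
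accuracy level follows Renegar and Grimmer \cite{RG}, and the output is chosen
as in Lepski's method \cite{Lepski}. What is new is the variation bound for
the averaged iteration, its use against hidden data, and the restart rule
based on age.

\section{The Rounded Soft Thresholding Mapping}\label{sec:map}

Fix $\rho\in(0,1)$, which will be a null space constant, and put
\begin{equation}\label{eq:const}
\alpha\coloneqq\frac{1-\rho}{4},\qquad
\gamma\coloneqq\frac{\alpha^2}{4},\qquad
\varepsilon_0\coloneqq\frac{\gamma^2}{600},\qquad
p\coloneqq12\ell^2 .
\end{equation}

\begin{definition}[The mapping $T$ at scale $r$]\label{def:T}
Given $r>0$, let $\lambda\coloneqq r/\sqrt s$,
$\theta\coloneqq\alpha\lambda/\ell$ and
$\lambda'\coloneqq\lambda+\theta\ln(L/s)$. Let $\shr$ be the odd function
given for $t\ge0$ by
\[
\shr(t)\coloneqq
\begin{cases}
0, & t\le\lambda,\\
\frac{\theta s}{L}\bigl(\mathrm{e}^{(t-\lambda)/\theta}-1\bigr),
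 & \lambda<t\le\lambda',\\
t-\lambda'+\theta(1-s/L), & t>\lambda'.
\end{cases}
\]
The mapping $T$ applies $\shr$ to every component. It is the gradient of the
convex function $F(\bz)\coloneqq\sum_l\psi(z_l)$, where
$\psi(t)\coloneqq\int_0^t\shr$.
\end{definition}

In words, $T$ is soft thresholding with its corner rounded by an exponential.
The rounding is narrow, since $\lambda'\le(1+\alpha)\lambda$, so the conjugate
of $F$ is close to $\lambda\norm{\bx}_1+\frac12\norm{\bx}^2$. At the same
time, on the region visited by the algorithm, the slopes of $\shr$ at the $L$
components add up to at most $ps/2$. Thus $T$ reacts to a step as if there
were only $\mathcal{O}(K\ell^2)$ unknowns. Both facts are proved in
App.~\ref{app:map}.

\section{The DAPT Algorithm and Its Properties}\label{sec:algo}

Besides $K$ and $\rho$, the user supplies a bound $R>0$ on $\norm{\ba_*}$, the
desired number $J\ge1$ of bits of accuracy, and a bound $\bar\kappa\ge1$ on a
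condition number. The last one enters the complexity only through its
logarithm. Put
\[
H\coloneqq1+\bigl\lceil\log_2(pL\bar\kappa/\varepsilon_0^2)\bigr\rceil,
\qquad \eta\coloneqq1/H .
\]
For an integer $k\ge1$, let $\ord(k)$ be the largest $j$ such that $2^j$
divides $k$.

The building block is a \textit{run}, which tries to improve a given sparse
vector $\bc$. Its state is a pair $\zeta=(\bz,\beta)\in\Real^L\times\Real$.
The pair stands for one inequality, $\ip{\bz}{\ba_*-\bc}\ge\beta$, obtained by
combining past data. The \textit{value} of the state is
$D(\zeta)\coloneqq\beta-F(\bz)$.

\begin{algo}[A run with $K$-sparse center $\bc$ and scale $r$]\label{alg:run}
Take $T$ and $F$ at scale $r$. Let
$\tau\coloneqq\varepsilon_0r/\sqrt{L\bar\kappa}$ and
$\zeta_0\coloneqq(\bm0,0)$, and write $\bx_k\coloneqq T(\bz_k)$. When datum
$n$ arrives and $k-1$ updates have been completed, do the following.
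\begin{enumerate}
\item Form two pairs $(\bd,t)$, the \textit{data pair} and the
\textit{shrinking pair}:
\[
\frac{(\bu_n,\ b_n-\bu_n^\top\bc)}{\tn{\bu_n}}
\qquad\text{and}\qquad -\frac{\zeta_{k-1}}{2r}.
\]
Keep one with the larger \textit{violation} $t-\ip{\bd}{\bx_{k-1}}$. If this
violation is at most $\tau$, wait for the next datum. Otherwise call it
$\delta_k$.
\item Set $\zeta_k^{(0)}\coloneqq\zeta_{k-1}+\frac{\delta_k}{p}(\bd,t)$. If
$\beta_k^{(0)}>\alpha^2r^2$, the run \textit{aborts}.
\item (Dyadic averaging.) For $j=1,\ldots,\ord(k)$, set
\begin{equation}\label{eq:avg}
\zeta_k^{(j)}\coloneqq(1-\eta)\,\zeta_k^{(j-1)}+\eta\,\zeta_{k-2^j}.
\end{equation}
Complete update $k$ by setting $\zeta_k\coloneqq\zeta_k^{(\ord(k))}$.
\end{enumerate}
At any time, the \textit{proposal} of the run is $\HT(\bc+T(\hat{\bz}))$,
where $\hat\zeta=(\hat{\bz},\hat\beta)$ has the largest value among the
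states $\zeta_0,\zeta_1,\ldots$ completed so far.
\end{algo}

\begin{algo}[The DAPT algorithm]\label{alg:dapt}
Keep one run at each level $j\in\overline{0,J}$, with scale
$r_j\coloneqq2^{-j}R/\gamma$ and center $\bc_j$. Initially all centers are
$\bm0$. For $n=1,2,\ldots$, do the following.
\begin{enumerate}
\item Pass datum $n$ to every run.
\item Replace each run that aborts by a new run at the same level, which
starts with datum $n+1$. At level $0$ the new center is $\bm0$. At level
$j\ge1$, consider the two runs that occupied levels $j-1$ and $j$ when datum
$n$ arrived. The new center is the proposal, at that moment, of the
\textit{older} of the two. Ties go to level $j-1$.
\item Output $\ba_n\coloneqq\bc_{\hat\jmath}$, where $\hat\jmath$ is the
largest level such that $\norm{\bc_j-\bc_{j-1}}\le3r_j$ for all
$1\le j\le\hat\jmath$.
\end{enumerate}
\end{algo}

We next say what it means for a stretch of the stream to contain good data.

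\begin{definition}[Informative window]\label{def:window}
A finite interval $W$ of time instants is
\textit{$(\rho,\kappa)$-informative} if there are weights $w_i\ge0$, $i\in W$,
such that
\begin{align}
\sum_{i\in W}w_i(\bu_i^\top\bh)^2&\le\kappa\norm{\bh}^2
&&\text{for all $s$-sparse }\bh,\label{eq:upper}\\
\norm{\bh_\Gamma}&\le\frac{\rho}{\sqrt s}\norm{\bh_{\Gamma^c}}_1
+\Bigl(\sum_{i\in W}w_i(\bu_i^\top\bh)_+^2\Bigr)^{1/2}
&&\text{for all }\bh\text{ and all }|\Gamma|=s.\label{eq:nsp}
\end{align}
\end{definition}

For hyperslabs, give both faces the same weight. Then \eqref{eq:nsp} is the
$\ell_2$-robust null space property of order $s$, the standard condition for
stable $\ell_1$ recovery. In particular, suppose that some of the regressors
in $W$, after any rescaling, form a matrix whose RIP constant of order $2s$ is
at most $1/2$. Then $W$ is informative, with absolute constants $\rho<1$ and
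$\kappa$ \cite[Thm.~6.13]{FR}. Weights may vanish, so a window stays
informative when data are inserted into it.

\begin{assumption}\label{ass}
Fix a time $n$.
\begin{enumerate}
\item The vector $\ba_*$ is $K$-sparse, and $\norm{\ba_*}\le R$. Let
$\ba_{*,1},\ldots,\ba_{*,n}$ be arbitrary vectors, thought of as the unknown
at each instant, and let $\ba_{*,n+1}\coloneqq\ba_*$. Define the
\textit{drift} and the \textit{excess noise} by
\[
P\coloneqq\sum_{i=1}^n\sn{\ba_{*,i+1}-\ba_{*,i}},\qquad
Q\coloneqq\Bigl(\sum_{i=1}^n
\frac{(b_i-\bu_i^\top\ba_{*,i})_+^2}{\tn{\bu_i}^2}\Bigr)^{1/2}.
\]
If $\ba_*$ lies in all the halfspaces, we may take $\ba_{*,i}=\ba_*$, and then
$P=Q=0$.
\item For some $\kappa\in[1,\bar\kappa]$, the interval $\overline{1,n}$
contains $M$ disjoint $(\rho,\kappa)$-informative windows. Each has
\textit{slack} at most $\nu$, meaning that its weights satisfy
$\sum_{i\in W}w_i(\bu_i^\top\ba_{*,i}-b_i)_+^2\le\nu^2$. For noiseless
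measurements with zero tolerance, $\nu=0$.
\end{enumerate}
The windows, their weights, and the numbers $M,\nu,P,Q$ are unknown to the
algorithm.
\end{assumption}

\begin{theorem}[Properties of the DAPT]\label{thm:main}\mbox{}
\begin{enumerate}
\item\label{it:cost} For any data, the estimates are $K$-sparse. The algorithm
stores $\mathcal{O}(JHL)$ numbers and uses $\mathcal{O}(JL)$ operations per
datum, amortized.
\item\label{it:var} For any data, a run of scale $r$ completes fewer than
$2^{H-1}$ updates. For \textit{every} increasing sequence $k_0<k_1<\cdots$ of
its update indices,
\[
\sum_{i}\sn{\bx_{k_{i+1}}-\bx_{k_i}}^2\le4H^2p\,r^2 .
\]
\item\label{it:err} Let Assumption~\ref{ass} hold, and let
$B\coloneqq\lceil4H^2p\kappa/\varepsilon_0^2\rceil$. Then
\begin{equation}\label{eq:main}
\norm{\ba_n-\ba_*}\le
\frac{8R}{\gamma}\,2^{-\min\{J,\,M/(4B)\}}
+\frac{8}{\varepsilon_0}\bigl(\nu+\sqrt\kappa\,P+Q\bigr).
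\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:avg} and \ref{app:main}.
\end{proof}

For fixed $\rho$, the first term of \eqref{eq:main} is halved by every
$\mathcal{O}(\kappa\ell^2\log^2(2L\bar\kappa))$ informative windows, until $J$
bits are reached. The number and the nature of the other correct data play no
role.

The idea is contained in item~\ref{it:var}. An ordinary projection method
bounds the sum of the squares of \textit{consecutive} steps only. This permits
a complete turn in $N$ steps at a cost of order $1/N$. After dyadic averaging
the bound holds along every subsequence, including the unknown instants at
which the good data arrive. Among $B$ informative windows there is therefore
one in which the run is almost at rest, as measured by the weights of that
window. A single iterate then almost satisfies all the good data of the
window, and \eqref{eq:nsp} can be applied to it as in batch CS.

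\section{Consequences for Specific Data Models}\label{sec:models}

Here $C$ denotes constants that depend at most on $\rho$. The corollaries are
proved in App.~\ref{app:rest}.

\subsection{Gaussian measurements among adversarial ones}

Take $\rho=1/2$ and $\bar\kappa=64$. For a failure probability
$\xi\in(0,1/2)$, let
\[
N_0\coloneqq\bigl\lceil C_0\,J\,\ell^2\ln^2(2L)\,
\bigl(K\ell+\ln(J/\xi)\bigr)\bigr\rceil,
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{corollary}\label{cor:gauss}
Let $\bg_1,\ldots,\bg_{N_0}$ be independent standard Gaussian vectors. With
probability at least $1-\xi$, the following holds for all $K$-sparse $\ba_*$
with $\norm{\ba_*}\le R$ and all streams of hyperslabs that contain $\ba_*$.
Suppose that $\bg_1,\ldots,\bg_{N_0}$ occur in this order among the
regressors, with tolerances at most $\epsilon$. Then every estimate issued
after the last of them satisfies
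\[
\norm{\ba_n-\ba_*}\le C\,(2^{-J}R+\epsilon).
\]
\end{corollary}

The inserted data may depend on all the $\bg_i$, including future ones. At
least $K$ measurements are needed even without insertions, so the count is
optimal up to logarithms. For $K=L$, a factor of order $J$ is unavoidable for
learners with $o(L^2)$ bits of memory, again without insertions
\cite{OpenAI}.

\subsection{Bounded noise}

Under bounded noise, the most valuable measurements are the rare ones whose
noise is nearly extreme. They cannot be recognized in advance, but
Theorem~\ref{thm:main} lets us treat all the others as insertions.

\begin{corollary}\label{cor:noise}
Keep the parameters above and fix a $K$-sparse $\ba_*$ with
$\norm{\ba_*}\le R$. Take $N$ measurements with independent standard Gaussian
regressors and tolerance $\epsilon$. Let the noise be i.i.d., independent of
the regressors, with $|v|\le\epsilon$. Let $t\ge0$ satisfy
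$N\prob\{v\ge\epsilon-t\}\ge2N_0$. With probability at least $1-2\xi$,
whatever hyperslabs containing $\ba_*$ are inserted, every estimate issued
after these $N$ measurements has error at most $C(2^{-J}R+t)$.
\end{corollary}

For uniform noise and $N\ge2N_0$ we may take $t=4\epsilon N_0/N$. Up to
logarithms the error is then $\epsilon K/N$, against $\epsilon\sqrt{K/N}$ for
least squares on the true support. Without insertions, the order $1/N$ is
known for recursive estimation in fixed dimension \cite{Rangan} and for batch
quantized CS \cite{ChenYuan}.

\subsection{Semi-random recovery in a few passes}

\begin{corollary}\label{cor:pass}
Let $\bm y=\bm A\ba_*$, with $\ba_*$ as above. Suppose that the faces of these
equations, in any order, form one $(\rho,\kappa)$-informative window, with
$1\le\kappa\le\bar\kappa$. After $4BJ$ sequential passes over the rows, the
error of the DAPT is at most $C2^{-J}R$.
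\end{corollary}

This solves the noiseless hidden-RIP problem of \cite{Kelner} in nearly linear
time. In contrast to that work, the method is deterministic, reads the rows
sequentially with nearly linear memory in $L$, and needs no bound on the
entries.

\subsection{Tracking and under-estimated sparsity levels}

To track a varying vector, run two copies of the DAPT. Restart each every $2N$
data, with an offset of $N$, and report the estimate of the older copy.
Suppose that every $N$ consecutive data contain $4BJ$ disjoint informative
windows of slack at most $\nu$. Theorem~\ref{thm:main}, applied to the older
copy, bounds the error at every time $n\ge N$ by
$C(2^{-J}R+\nu+\sqrt\kappa P+Q)$. Here $P$ and $Q$ involve only the last $2N$
data.

The theory of \cite{SKTM} does not cover an under-estimated sparsity level.
Suppose that the halfspaces contain an arbitrary $\ba^\circ$ with
$\norm{\ba^\circ}\le R$. Take $\ba_{*,i}=\ba^\circ$ for $i\le n$, and
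$\ba_*=\HT(\ba^\circ)$. Then \eqref{eq:main} holds with $Q=0$ and
$P\le\norm{\ba^\circ-\ba_*}+\norm{\ba^\circ-\ba_*}_1/\sqrt s$, which is the
usual approximation term of CS.

\subsection{Computational complexity}

Table~\ref{tab} compares the methods on $n$ data, for constant $\rho$ and
$\bar\kappa$. We count operations on real numbers, with an exponential as one
operation. The batch method needs only one informative window, whereas the
DAPT needs a polylogarithmic number of them to finish in one pass.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Work per datum & Memory & Under insertions\\
\midrule
APGT \cite{SKTM} & $\mathcal{O}(qL)$ & $\mathcal{O}(qL)$
 & can be stalled forever\\
Multistage mirror descent \cite{JKT} & $\mathcal{O}(L)$ & $\mathcal{O}(L)$
 & not covered\\
Kelner et al.\ \cite{Kelner} & $\tilde{\mathcal{O}}(L)$ & $\mathcal{O}(nL)$
 & succeeds; batch, randomized\\
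DAPT & $\mathcal{O}(JL)$ & $\mathcal{O}(JL\log L)$
 & succeeds; one pass, deterministic\\
\bottomrule
\end{tabular}
\caption{Amortized work and memory. The tilde hides logarithmic
factors.}\label{tab}
\end{table}

\section{Conclusions}

An online method of linear complexity can learn a sparse vector from nearly
the CS number of good measurements, whatever correct data surround them. The
condition is deterministic, concerns the data only, and is preserved when data
are added. The result is theoretical: the constants in \eqref{eq:const} were
chosen for short proofs and are far too conservative for practice, and no
experiments are reported. We do not know the optimal power of the logarithm.
Nor do we know whether one pass suffices if the adversary may also reorder the
Gaussian measurements of Corollary~\ref{cor:gauss}.

\appendix

\section{Norms and Conjugate Functions}\label{app:convex}

The norm $\tn{\bz}$ is the maximum of $\ip{\bz}{\bh}$ over $s$-sparse unit
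vectors $\bh$. Hence the unit ball of its dual $\sn{\cdot}$, the $s$-support
norm of \cite{AFS}, is the convex hull of these vectors. We have
\begin{equation}\label{eq:norms}
\norm{\bx}\le\sn{\bx}\le\norm{\bx}+\norm{\bx}_1/\sqrt s,
\end{equation}
with equality on the left for $s$-sparse $\bx$. For the right inequality, sort
the components by magnitude and cut them into blocks of size $s$. The norm of
each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of
the previous block.

Condition \eqref{eq:upper} implies
\begin{equation}\label{eq:cons}
\sum_{i\in W}w_i(\bu_i^\top\bh)^2\le\kappa\sn{\bh}^2\ \ \forall\bh,\qquad
w_i\tn{\bu_i}^2\le\kappa,\qquad
\sum_{i\in W}w_i\tn{\bu_i}^2\le L\kappa .
\end{equation}
The first follows by convexity. For the second, take the sparse unit vector
that attains $\tn{\bu_i}$. For the third, sum \eqref{eq:upper} over the
coordinate vectors.

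Let $\phi(x)\coloneqq\sup_t\{xt-\psi(t)\}$, so that
$f(\bx)\coloneqq\sum_l\phi(x_l)$ is the conjugate of $F$. The supremum is
attained when $x=\shr(t)$. Thus $f(T(\bz))=\ip{\bz}{T(\bz)}-F(\bz)$, and $t$ is
a subgradient of $\phi$ at $\shr(t)$. The Bregman divergence of $F$ is
\[
\mathcal{B}(\bz',\bz)\coloneqq F(\bz')-F(\bz)-\ip{T(\bz)}{\bz'-\bz}.
\]

\section{Properties of the Thresholding Mapping}\label{app:map}

\begin{lemma}\label{lem:map}
Let $\mathcal{Z}\coloneqq\{\bz:F(\bz)\le2\alpha^2r^2\}$.
\begin{enumerate}
\item For all $t$ and $\bx$, we have $|t|\le(1+\alpha)\lambda+|\shr(t)|$ and
$f(\bx)\ge\lambda\norm{\bx}_1+\frac12\norm{\bx}^2$. For $\bz\in\mathcal{Z}$, we
have $\tn{\bz}\le2r$.
\item For all $\bz,\bz'$, we have
$\mathcal{B}(\bz',\bz)\ge\frac12\norm{T(\bz')-T(\bz)}^2$.
\item For $\bz,\bz'\in\mathcal{Z}$,
\begin{equation}\label{eq:breg}
\frac1{2p}\sn{T(\bz')-T(\bz)}^2\le\mathcal{B}(\bz',\bz)
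\le\frac p2\tn{\bz'-\bz}^2 .
\end{equation}
In particular, $\sn{T(\bz')-T(\bz)}\le p\tn{\bz'-\bz}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\shr(t)=\int_0^t\omega$, where $\omega(t)=0$ for $|t|\le\lambda$ and
$\omega(t)=\min\{1,\frac sL\mathrm{e}^{(|t|-\lambda)/\theta}\}$ otherwise. The
slope $\omega$ is nondecreasing in $|t|$, and it equals $1$ for
$|t|\ge(1+\alpha)\lambda$.

1. It follows that
$(|t|-(1+\alpha)\lambda)_+\le|\shr(t)|\le(|t|-\lambda)_+$. Integrating,
\[
\tfrac12(|t|-(1+\alpha)\lambda)_+^2\le\psi(t)\le\tfrac12(|t|-\lambda)_+^2 .
\]
The upper bound gives $\phi(x)\ge\lambda|x|+x^2/2$. The lower bound gives
$\tn{\bz}\le(1+\alpha)r+\sqrt{2F(\bz)}$, which is at most $(1+3\alpha)r\le2r$
on $\mathcal{Z}$.

2. Let $\bar\omega_l\coloneqq\max\{\omega(z_l),\omega(z_l')\}$. This bounds
$\omega$ between $z_l$ and $z_l'$. The $l$-th term of $\mathcal{B}(\bz',\bz)$
is $\mathcal{B}_l=\int_{z_l}^{z_l'}(\shr(t)-\shr(z_l))\,dt$. Therefore
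$\mathcal{B}_l\le\frac12\bar\omega_l(z_l'-z_l)^2$, and
\begin{equation}\label{eq:oned}
\tfrac12\bigl(\shr(z_l')-\shr(z_l)\bigr)^2
=\int_{z_l}^{z_l'}\bigl(\shr(t)-\shr(z_l)\bigr)\omega(t)\,dt
\le\bar\omega_l\mathcal{B}_l .
\end{equation}
Since $\bar\omega_l\le1$, the claim follows.

3. We first show that $\omega\le2\psi/\theta^2+2s/L$. This is trivial if
$|t|\le\lambda$ or $s=L$. For $\lambda<|t|\le\lambda'$, put
$y=(|t|-\lambda)/\theta$. Then $\psi(t)=\theta^2\frac sL(\mathrm{e}^y-1-y)$,
and the inequality reduces to $2y\le\mathrm{e}^y$. Beyond $\lambda'$ the left
side is constant and the right side increases.

Hence $\sum_l\omega(z_l)\le4\ell^2s+2s\le ps/2$ on $\mathcal{Z}$, so that
$\sum_l\bar\omega_l\le ps$. The numbers $\bar\omega_l/p$ lie in $[0,1]$ and add
up to at most $s$. Consequently $\sum_l\bar\omega_lh_l^2\le p\tn{\bh}^2$ for
every $\bh$. This gives the upper bound in \eqref{eq:breg}. By \eqref{eq:oned}
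and the Cauchy--Schwarz inequality, it also gives
\[
\ip{\bh}{T(\bz')-T(\bz)}\le\tn{\bh}\sqrt{2p\,\mathcal{B}(\bz',\bz)},
\]
which is the lower bound.
\end{proof}

\section{Properties of Dyadic Averaging}\label{app:avg}

This appendix concerns one run on arbitrary data. Define the convex set
\[
\mathcal{A}\coloneqq\{(\bz,\beta):F(\bz)\le\beta\le\alpha^2r^2\}.
\]
On $\mathcal{A}$ we have $\bz\in\mathcal{Z}$, $\beta\ge0$ and
$0\le D\le\alpha^2r^2$.

\begin{lemma}[One step]\label{lem:step}
Let $\zeta=(\bz,\beta)\in\mathcal{A}$, $\tn{\bd}\le1$, and
$\delta\coloneqq t-\ip{\bd}{T(\bz)}>0$. Suppose that $0\le\mu\le\delta/p$ and
$\beta+\mu t\le\alpha^2r^2$. Then $\zeta'\coloneqq\zeta+\mu(\bd,t)$ lies in
$\mathcal{A}$, and $D(\zeta')\ge D(\zeta)+\mu\delta/2$.
\end{lemma}

\begin{proof}
Suppose first that $\bz+\mu\bd\in\mathcal{Z}$. By \eqref{eq:breg},
\[
D(\zeta')-D(\zeta)=\mu\delta-\mathcal{B}(\bz+\mu\bd,\bz)
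\ge\mu\delta-p\mu^2/2\ge\mu\delta/2 .
\]
So $D(\zeta')\ge0$ and $\zeta'\in\mathcal{A}$. If instead
$\bz+\mu\bd\notin\mathcal{Z}$, choose $\mu'\in(0,\mu)$ with
$F(\bz+\mu'\bd)=2\alpha^2r^2$. The first case applies to $\mu'$ and gives
$F(\bz+\mu'\bd)\le\alpha^2r^2$, a contradiction.
\end{proof}

If $\zeta_{k-1}\in\mathcal{A}$, both pairs of Algorithm~\ref{alg:run} have
$\tn{\bd}\le1$, by Lemma~\ref{lem:map}. By induction and convexity, every state
$\zeta_k^{(j)}$ of a completed update lies in $\mathcal{A}$. A step with the
shrinking pair multiplies the state by $1-\delta_k/(2rp)$. This factor is in
$[0,1]$, because for such a step
\[
\delta_k=\frac{\ip{\bz_{k-1}}{\bx_{k-1}}-\beta_{k-1}}{2r}
\le\sn{\bx_{k-1}}\le p\tn{\bz_{k-1}}\le2rp .
\]
In particular, only a step with the data pair can cause an abort.

Write $\bx_k^{(j)}\coloneqq T(\bz_k^{(j)})$. Define $E_{k,0}\coloneqq\delta_k^2$
and, for $1\le j\le\ord(k)$,
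\[
E_{k,j}\coloneqq\eta\sn{\bx_k^{(j)}-\bx_{k-2^j}}^2
+(1-\eta)\sn{\bx_k^{(j)}-\bx_k^{(j-1)}}^2 .
\]
The \textit{energy} of update $k$ is $E_k\coloneqq\sum_{j=0}^{\ord(k)}E_{k,j}$.

\begin{lemma}[Total energy]\label{lem:energy}
A run completes fewer than $2^{H-1}$ updates, and
$\sum_kE_k\le6p\alpha^2r^2\le pr^2$.
\end{lemma}

\begin{proof}
For $0\le j\le\ord(k)$, identify $(k,j)$ with the dyadic block $(k-2^j,k]$.
Its gain is $G_{k,j}\coloneqq D(\zeta_k^{(j)})-D(\zeta_{k-2^j})$.
Lemma~\ref{lem:step} gives $G_{k,0}\ge E_{k,0}/(2p)$.

Let $j\ge1$. By \eqref{eq:avg} and \eqref{eq:breg},
\begin{align*}
&D(\zeta_k^{(j)})-(1-\eta)D(\zeta_k^{(j-1)})-\eta D(\zeta_{k-2^j})\\
&\qquad=(1-\eta)\mathcal{B}(\bz_k^{(j-1)},\bz_k^{(j)})
+\eta\,\mathcal{B}(\bz_{k-2^j},\bz_k^{(j)})\ \ge\ \frac{E_{k,j}}{2p}.
\end{align*}
The midpoint $k'=k-2^{j-1}$ has $\ord(k')=j-1$, so
$\zeta_{k'}=\zeta_{k'}^{(j-1)}$. Hence
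$D(\zeta_k^{(j-1)})-D(\zeta_{k-2^j})=G_{k',j-1}+G_{k,j-1}$, and
\[
G_{k,j}\ge(1-\eta)\bigl(G_{k',j-1}+G_{k,j-1}\bigr)+\frac{E_{k,j}}{2p}.
\]
By induction on $j$, the gain $G_{k,j}$ is at least $(1-\eta)^j/(2p)$ times the
sum of $E_{m,i}$ over all dyadic blocks $(m,i)$ contained in $(k,j)$.

Suppose that $N\le2^{H-1}$ updates have been completed. The binary expansion of
$N$ splits $(0,N]$ into blocks of the form $(k,\ord(k))$. Their gains add up to
$D(\zeta_N)\le\alpha^2r^2$, and every dyadic block inside $(0,N]$ lies in one
of them. Since $(1-1/H)^{H-1}>1/3$, we obtain
$\sum_{k\le N}E_k\le6p\alpha^2r^2\le pr^2$. Each $E_k$ exceeds $\tau^2$.
Therefore $N<pL\bar\kappa/\varepsilon_0^2\le2^{H-1}$, and update $2^{H-1}$ is
never completed.
\end{proof}

\begin{lemma}[Chaining]\label{lem:chain}
Fix $k_0\ge0$. There are vectors $\bm\Delta_m$, one for each completed update
$m>k_0$, with
\[
\sn{\bm\Delta_m}^2\le2HE_m,
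\]
such that each $\bx_k-\bx_{k_0}$ with $k>k_0$ is a sum of at most $2(H-1)$ of
them, with distinct indices in $(k_0,k]$.
\end{lemma}

\begin{proof}
For $m>k_0$, take the largest $j\le\ord(m)$ with $m-2^j\ge k_0$. Put
$\pi(m)\coloneqq m-2^j$ and
\[
\bm\Delta_m\coloneqq\bx_m-\bx_{\pi(m)}
=\bigl(\bx_m^{(j)}-\bx_{m-2^j}\bigr)
+\sum_{i=j+1}^{\ord(m)}\bigl(\bx_m^{(i)}-\bx_m^{(i-1)}\bigr).
\]
The squared norm of the first term is at most $E_{m,j}/\eta$. For $j=0$ this
holds because $\sn{\bx_m^{(0)}-\bx_{m-1}}\le\delta_m$, by
Lemma~\ref{lem:map}. The squared norm of the term with index $i$ is at most
$E_{m,i}/(1-\eta)$. The Cauchy--Schwarz inequality gives
\[
\sn{\bm\Delta_m}^2\le\Bigl(\frac1\eta+\frac{H-1}{1-\eta}\Bigr)E_m=2HE_m .
\]

Now follow $k,\pi(k),\pi(\pi(k)),\ldots$ down to $k_0$. As long as
$j=\ord(m)$, the exponents $j$ increase strictly. Once a jump has $j<\ord(m)$,
the remaining distance to $k_0$ is less than $2^j$, and $\ord(\pi(m))=j$. From
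that jump on, the exponents decrease strictly. All exponents lie in
$\overline{0,H-2}$, so there are at most $2(H-1)$ jumps.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Complexity and variation}

Every center is $K$-sparse, hence so is every estimate. The index $k-2^j$ in
\eqref{eq:avg} is obtained from $k-1$ by setting its $j$ lowest bits to zero.
A run therefore needs only $\hat\zeta$ and a stack of at most $H$ states. The
mappings $T$ and $F$ have closed forms, while $\tn{\cdot}$ and $\HT$ take
$\mathcal{O}(L)$ operations by linear-time selection. Update $k$ performs
$\ord(k)$ averages, and $\sum_{k\le N}\ord(k)\le N$. This proves
item~\ref{it:cost}.

By Lemma~\ref{lem:chain},
$\sn{\bx_{k_{i+1}}-\bx_{k_i}}^2\le4H^2\sum_{k_i<m\le k_{i+1}}E_m$. Summing over
$i$ and using Lemma~\ref{lem:energy} proves item~\ref{it:var}.

\subsection{What a single run achieves}

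From now on Assumption~\ref{ass} holds, and only times up to $n$ are
considered. Put $\Xi\coloneqq\nu+\sqrt\kappa P+Q$. Call a scale $r$
\textit{admissible} if $\Xi\le\varepsilon_0r$. For a run with center $\bc$ and
scale $r$, write $\be\coloneqq\ba_*-\bc$. This vector is $s$-sparse. Call the
run \textit{accurate} if $\norm{\be}\le\gamma r$. Call it \textit{mature} once
it has processed $B$ of the $M$ windows completely, without aborting.

\begin{lemma}\label{lem:valid}
Every state of a completed update, and the initial state, satisfies
\begin{equation}\label{eq:valid}
\beta\le\ip{\bz}{\be}+2r\,\Xi .
\end{equation}
An accurate run of admissible scale never aborts.
\end{lemma}

\begin{proof}
If the run aborts, shorten its last step to the length $\mu<\delta_k/p$ at
which $\beta=\alpha^2r^2$, and count the result as one more state. By
Lemma~\ref{lem:step}, this state lies in $\mathcal{A}$, and
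$p\mu^2/2\le\mu\delta_k/2\le\alpha^2r^2$.

Let $\mu_i$ be the length of the step taken with the data pair at time $i$,
with $\mu_i=0$ if there is none. By Lemma~\ref{lem:energy} and the last
inequality, $\sum_i\mu_i^2\le8\alpha^2r^2/p\le r^2$. Put
$\be_i\coloneqq\ba_{*,i}-\bc$ and
$q_i\coloneqq(b_i-\bu_i^\top\ba_{*,i})_+/\tn{\bu_i}$. We claim that every state
produced up to time $i$ satisfies
\[
\beta\le\ip{\bz}{\be_i}+2r\sum_{i'<i}\sn{\be_{i'+1}-\be_{i'}}
+\sum_{i'\le\min\{i,n\}}\mu_{i'}q_{i'} .
\]
This holds for $\zeta_0$. It is preserved when $i$ increases, because
$\tn{\bz}\le2r$. It is preserved by convex combinations and by multiplication
by a number in $[0,1]$. Finally, it is preserved by a step with the data pair
at time $i$, because that pair satisfies $t\le\ip{\bd}{\be_i}+q_i$. At $i=n+1$
the claim gives $\beta\le\ip{\bz}{\be}+2rP+rQ$, which implies \eqref{eq:valid}.

If an accurate run of admissible scale aborted, its additional state would give
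\[
\alpha^2r^2\le2r\norm{\be}+2r\,\Xi\le2(\gamma+\varepsilon_0)r^2
<4\gamma r^2=\alpha^2r^2,
\]
which is impossible.
\end{proof}

\begin{lemma}\label{lem:mature}
A mature run of admissible scale has $\norm{\bc-\ba_*}\le r$. From the time it
becomes mature, its proposal is within $\gamma r/2$ of $\ba_*$.
\end{lemma}

\begin{proof}
Put $\varrho\coloneqq3\varepsilon_0r=\gamma^2r/200$.

\textit{Step 1: a window in which the run is almost at rest.}
By Lemma~\ref{lem:energy}, in one of the $B$ windows, say $W$, the updates have
total energy $\mathcal{E}\le pr^2/B$. By the choice of $B$,
\begin{equation}\label{eq:quiet}
2H\sqrt{\kappa\mathcal{E}}\le\varepsilon_0r .
\end{equation}
Let $\zeta_{k_0}=(\bz,\beta)$ be the state when $W$ begins. Put
$\bx\coloneqq T(\bz)$ and $\bh\coloneqq\be-\bx$. For $i\in W$, let $k(i)$ be the
number of updates completed when datum $i$ arrives. Let $\bar\delta_i$ be the
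violation $\delta_{k(i)+1}$ if that datum causes an update, and $0$ otherwise.
Then $\sum_{i\in W}\bar\delta_i^2\le\mathcal{E}$, and at time $i$ both pairs
have violation at most $\tau+\bar\delta_i$. For the shrinking pair at the first
instant of $W$, this gives
\begin{equation}\label{eq:gap}
\ip{\bz}{\bx}-\beta\le2r(\tau+\sqrt{\mathcal{E}})\le2r\varrho .
\end{equation}

\textit{Step 2: one iterate almost satisfies all the good data.}
For $i\in W$,
\begin{align*}
\bu_i^\top\bh={}&\bu_i^\top(\ba_*-\ba_{*,i})+(\bu_i^\top\ba_{*,i}-b_i)\\
&+\bigl(b_i-\bu_i^\top(\bc+\bx_{k(i)})\bigr)+\bu_i^\top(\bx_{k(i)}-\bx).
\end{align*}
We bound the positive parts of the four terms in the seminorm
$(\sum_{i\in W}w_i(\cdot)^2)^{1/2}$, using \eqref{eq:cons}.
\begin{itemize}
\item The first term is at most
$\sum_{i'\le n}|\bu_i^\top(\ba_{*,i'+1}-\ba_{*,i'})|$. It contributes at most
$\sqrt\kappa P$.
\item The second contributes at most $\nu$.
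\item The third is at most $\tn{\bu_i}(\tau+\bar\delta_i)$. It contributes at
most $\tau\sqrt{L\kappa}+\sqrt{\kappa\mathcal{E}}$.
\item By Lemma~\ref{lem:chain}, the square of the fourth is at most
$2(H-1)\sum_m(\bu_i^\top\bm\Delta_m)^2$, where $m$ ranges over all updates made
in $W$. The vectors $\bm\Delta_m$ do not depend on $i$. So the contribution is
at most $\sqrt{4H(H-1)\kappa\mathcal{E}}\le(2H-1)\sqrt{\kappa\mathcal{E}}$.
\end{itemize}
The total is at most
$\Xi+\tau\sqrt{L\kappa}+2H\sqrt{\kappa\mathcal{E}}\le\varrho$, by admissibility,
the definition of $\tau$, and \eqref{eq:quiet}. Choose a set $\Gamma$ of size
$s$ that contains the support of $\be$. Since
$\bh_{\Gamma^c}=-\bx_{\Gamma^c}$, condition \eqref{eq:nsp} gives
\begin{equation}\label{eq:h}
\norm{\bh_\Gamma}\le\frac{\rho}{\sqrt s}\norm{\bx_{\Gamma^c}}_1+\varrho .
\end{equation}

\textit{Step 3: the center is close to $\ba_*$.}
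By \eqref{eq:gap},
\begin{equation}\label{eq:fx}
f(\bx)=D(\zeta_{k_0})+\ip{\bz}{\bx}-\beta\le D(\zeta_{k_0})+2r\varrho .
\end{equation}
As $2\varrho\le\alpha^2r$, we get $f(\bx)\le2\alpha^2r^2$. By
Lemma~\ref{lem:map}, $\norm{\bx}\le2\alpha r$ and
$\norm{\bx}_1/\sqrt s\le2\alpha^2r$. Hence, by \eqref{eq:h} and $\alpha\le1/4$,
\[
\norm{\be}\le\norm{\bx}+\norm{\bh_\Gamma}
\le2\alpha r+\tfrac52\alpha^2r\le3\alpha r\le r .
\]

\textit{Step 4: the value is almost maximal.}
Choose $\bz_*$ with $T(\bz_*)=\be$ and with the same support as $\be$. By
Lemma~\ref{lem:map},
\[
\norm{\bz_*}\le(1+\alpha)r+\norm{\be}\le(1+4\alpha)r=(2-\rho)r .
\]
On $\Gamma$ we have $\phi(x_l)\ge\phi(e_l)-z_{*,l}h_l$. Off $\Gamma$ we have
$\phi(x_l)\ge\lambda|x_l|$ and $\phi(e_l)=0$. Therefore
\[
f(\bx)\ge f(\be)-(2-\rho)r\norm{\bh_\Gamma}
+\frac r{\sqrt s}\norm{\bx_{\Gamma^c}}_1\ge f(\be)-2r\varrho,
\]
where we used \eqref{eq:h} and $\rho(2-\rho)\le1$. Together with \eqref{eq:fx},
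this shows that, from the start of $W$ onward,
\[
D(\hat\zeta)\ge D(\zeta_{k_0})\ge f(\be)-4r\varrho .
\]

\textit{Step 5: the proposal.}
By Lemma~\ref{lem:map} and \eqref{eq:valid},
\begin{align*}
\tfrac12\norm{T(\hat{\bz})-\be}^2\le\mathcal{B}(\hat{\bz},\bz_*)
&=F(\hat{\bz})+f(\be)-\ip{\hat{\bz}}{\be}\\
&\le f(\be)-D(\hat\zeta)+2r\,\Xi\le6r\varrho .
\end{align*}
Since $12r\varrho\le\gamma^2r^2/16$, the vector $\ba\coloneqq\bc+T(\hat{\bz})$ is
within $\gamma r/4$ of $\ba_*$. As $\HT(\ba)$ is a nearest $K$-sparse vector to
$\ba$, we conclude that
$\norm{\HT(\ba)-\ba_*}\le2\norm{\ba-\ba_*}\le\gamma r/2$.
\end{proof}

\subsection{The levels}

Call level $j$ admissible if $r_j$ is. All levels of smaller index are then
admissible too. Call an admissible level \textit{safe} if its current run is
accurate or mature. By Lemma~\ref{lem:mature}, a safe level has
$\norm{\bc_j-\ba_*}\le r_j$. If level $0$ is admissible, its first run is
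accurate, because $\norm{\ba_*}\le R=\gamma r_0$. That run never aborts.

\textit{A safe level stays safe, and it aborts at most once more.} An accurate
run never aborts. Suppose that a mature run at level $j\ge1$ aborts. The older
of the runs at levels $j-1$ and $j$ has processed the same $B$ windows, so it is
mature as well. By Lemma~\ref{lem:mature}, its proposal is within
$\gamma r_{j-1}/2=\gamma r_j$ of $\ba_*$. The new run is therefore accurate.

\textit{Safety advances by one level in $4B$ windows.} Let $t_m$ be the last
instant of the $m$-th window, and $t_0\coloneqq0$. Suppose that level $j-1$ is
safe at time $t_m$, that level $j$ is admissible, and that $m+4B\le M$. Level
$j-1$ aborts at most once after $t_m$. So for $m'=m$ or $m'=m+2B$, it has no
abort in $(t_{m'},t_{m'+2B}]$. Split this interval into two halves at
$t_{m'+B}$.

If level $j$ has no abort in one of the halves, its run is mature at the end of
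that half. Otherwise, consider an abort of level $j$ in the second half. The
aborting run was created after $t_{m'}$, so the run at level $j-1$ is the older
one. That run has processed the whole first half, so it is mature. The new run
at level $j$ is therefore accurate. In both cases, level $j$ is safe at time
$t_{m+4B}$.

By induction, every admissible level $j\le\min\{J,M/(4B)\}$ is safe at time $n$.

\textit{The output.} The selection rule always gives
$\norm{\ba_n}\le3\sum_{j\ge1}r_j\le3r_0$, so the error is at most $4r_0$. If
level $0$ is not admissible, this is less than $4\Xi/\varepsilon_0$, and
\eqref{eq:main} holds.

Otherwise, let $j$ be the largest admissible level with
$j\le\min\{J,M/(4B)\}$. Levels $0,\ldots,j$ are safe. For $1\le i\le j$ we get
$\norm{\bc_i-\bc_{i-1}}\le r_i+r_{i-1}=3r_i$. Hence $\hat\jmath\ge j$, and
\[
\norm{\ba_n-\ba_*}\le r_j+3\sum_{i>j}r_i\le4r_j .
\]
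By the maximality of $j$, either $j+1>\min\{J,M/(4B)\}$ or
$\Xi>\varepsilon_0r_j/2$. In the first case $4r_j$ is at most the first term of
\eqref{eq:main}. In the second case it is at most the second term. This proves
item~\ref{it:err}.\qed

\section{Proofs of Proposition~\ref{prop:stall} and of the
Corollaries}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
We use the classical slow rotation by projections; see \cite{Evron} for its use
in continual learning. Choose a plane $V$ through $\bm0$ and $\ba_*$ inside a
$K$-dimensional coordinate subspace. The thresholding mapping fixes $V$
pointwise. Since $L\ge3$, there is a unit vector $\bm o\perp V$. Follow every
measurement, original or inserted, by $q-1$ copies of the correct measurement
$(\bm o,0)$. While the estimate lies in $V$ it satisfies these copies, so at
most one hyperslab is missed at any time.

Let $\be\in V$ be the current error, and insert a measurement with a unit
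regressor $\bu\in V$. During the next $q$ steps the estimate stays in $V$ and
the length of the error does not increase. At the end the error is
\[
\be-\chi'(\bu^\top\be)\bu,\qquad \chi'\coloneqq1-(1-\chi)^q\in(0,2).
\]
Let $\bu$ make a small angle $\varphi$ with the normal to $\be$ in $V$. The
error then turns through an angle $\chi'\varphi+\mathcal{O}(\varphi^2)$, which
depends continuously on $\varphi$. Its length is multiplied by
$1-\mathcal{O}(\varphi^2)$. So any prescribed rotation can be carried out by $N$
such insertions, with a relative loss of length $\mathcal{O}(1/N)$.

The plane $V$ contains a direction orthogonal to the $i$-th original regressor.
Just before that measurement, rotate the error to this direction, with a
relative loss of at most $\varepsilon2^{-i}$. The estimate then satisfies the
measurement and does not move. The total relative loss is at most
$\varepsilon$.
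\end{proof}

\begin{lemma}\label{lem:gauss}
Let $m\ge120^2s\ell$. With probability at least $1-2\mathrm{e}^{-m/800}$,
independent standard Gaussian vectors $\bg_1,\ldots,\bg_m$ with weights $16/m$
satisfy \eqref{eq:upper} and \eqref{eq:nsp}, with $\kappa=64$ and $\rho=1/2$.
\end{lemma}

\begin{proof}
We use standard Gaussian tools \cite{FR,LT}. First,
\[
\sigma\coloneqq\expect\tn{\bg_1}\le\sqrt s+\sqrt{2\ln\tbinom Ls}
\le3\sqrt{s\ell}\le\sqrt m/40 .
\]
Define, with both suprema over $\sn{\bh}\le1$,
\[
X\coloneqq\sup\Bigl(\frac1m\sum_i(\bg_i^\top\bh)^2\Bigr)^{1/2},\qquad
Y\coloneqq\sup\Bigl(\frac{\norm{\bh}}{\sqrt{2\pi}}
-\frac1m\sum_i(\bg_i^\top\bh)_+\Bigr).
\]
The Chevet--Gordon inequality gives $\expect X\le1+\sigma/\sqrt m$.
Symmetrization and contraction give $\expect Y\le2\sigma/\sqrt m\le1/20$. Both
variables are $m^{-1/2}$-Lipschitz functions of the Gaussian entries. By
Gaussian concentration, $X\le2$ and $Y\le1/10$ with the stated probability.

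The bound on $X$ gives \eqref{eq:upper}. By \eqref{eq:norms}, applied to
$\bh_\Gamma$ and $\bh_{\Gamma^c}$, we have
$\sn{\bh}\le\sqrt2\norm{\bh}+\norm{\bh_{\Gamma^c}}_1/\sqrt s$. Since
$1/\sqrt{2\pi}-\sqrt2/10>1/4$, the bound on $Y$ gives
\[
\frac{\norm{\bh}}4\le\frac{\norm{\bh_{\Gamma^c}}_1}{10\sqrt s}
+\Bigl(\frac1m\sum_i(\bg_i^\top\bh)_+^2\Bigr)^{1/2}.
\]
This implies \eqref{eq:nsp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Here $B=\mathcal{O}(\ell^2\ln^2(2L))$, so $\ln B=\mathcal{O}(s\ell)$. For $C_0$
large, the Gaussian vectors contain $M=4BJ$ consecutive groups of size
$m\ge\max\{120^2s\ell,\,800\ln(2M/\xi)\}$. With probability at least $1-\xi$,
the conclusion of Lemma~\ref{lem:gauss} holds for every group. This event
depends on the Gaussian vectors only.

In any stream as in the statement, the groups span $M$ disjoint windows. Give
weight $16/m$ to the faces with normals $\bg_i$, and weight $0$ to all other
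halfspaces. The windows are informative. Each weighted face has
$0\le\bu^\top\ba_*-b\le2\epsilon$, so the slack is at most $8\epsilon$. Apply
Theorem~\ref{thm:main} with $P=Q=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
By Chernoff's inequality, at least $N_0$ of the measurements have
$v\ge\epsilon-t$, except with probability $\mathrm{e}^{-N_0/4}\le\xi$. Given the
noise, their regressors are independent standard Gaussian vectors. For each of
them, the face $(\bu,y-\epsilon)$ has $\bu^\top\ba_*-b=\epsilon-v\in[0,t]$.
Repeat the previous proof with weights on these faces only. The slack is now at
most $4t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pass}]
Each pass is an informative window. Apply Theorem~\ref{thm:main} with $M=4BJ$
and $\nu=P=Q=0$.
\end{proof}

\end{document}
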